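# Optimal Truncation of Count Graphical Models with Positive Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson and negative binomial conditional distributions with positive interactions belong to no joint law. Bounded discrete graphical models obtain a joint law by bounding each count, which changes the conditionals. We ask how small this change can be, and whether the counts are the right quantities to bound.

For interactions of size $\theta\to0$ on a graph of bounded degree, the smallest total variation error over all joint laws is $\exp\{-(\frac{\omega}{2\omega-2}+o(1))s\}$. Here $\omega$ is the clique number, and $s=\theta^{-1}\log^2(1/\theta)$ in the Poisson case. Bounding the conditional means attains this rate on every graph. The best bounds on the counts give $\exp\{-(1/a+o(1))s\}$, where $a$ is the fractional arboricity, so they are optimal only on forests. Modifications involving $k$ variables at a time have exponent of order $\min(1,k/a)$. These results are uniform in the dimension.

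For Poisson models of growing degree $d$ and fixed total interaction, the optimal error is exponentially small in $d$ below an explicit threshold and bounded away from zero above it. Bounding the counts leaves a constant error on both sides of the threshold.

## 1 Introduction

A count graphical model describes each variable by a Poisson or negative binomial regression on the others. Co-activated genes and co-occurring species call for positive regression coefficients. However, a single positive interaction makes the normalizing constant infinite, and no joint law has the desired conditionals (Besag, 1974; Yang et al., 2015).

Several repairs are in use. Kaiser and Cressie (1997) Winsorize the counts. Yang et al. (2013) truncate them, or change the base measure or the sufficient statistic. Inouye et al. (2016) take square roots. Meng, Zhang and Li (2026) develop truncation into a general class of *bounded discrete graphical models* (BDGMs), with a score matching estimator called BRIDGE. They intend the model for data that rarely reach the bound, and in their application the bound is the largest observed count. Their experiments also show that positive interactions can pile the data up at the bound when it is raised. This degeneracy is described qualitatively by Inouye et al. (2017).

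A low bound thus distorts the conditionals, and a high bound can make the model collapse. **How nearly can any joint law have the desired conditionals, and does bounding the counts come closest?**

We answer both parts with sharp exponents. The best possible error is governed by the cliques of the graph, and a *mean-bounded model* attains it. The error of the best BDGM is governed by the arboricity. On a triangle-free $d$-regular graph, the two exponents differ by a factor greater than $d/2$. No pairwise model on the same graph, whatever its potentials, gains more than a factor of two over the BDGM.

The closest earlier work concerns nearly compatible conditionals. Arnold et al. (2001) survey measures of incompatibility, and Muré (2019) studies the compromise reached by a Gibbs sampler. Jayakumar et al. (2024) use the average total variation error of the conditionals to study metastable states of finite models. Janson et al. (2019) classify the long-term behaviour of a Markov chain whose invariant measure is our negative binomial weight with dispersion one. To our knowledge, the optimal error for these count conditionals and the support that attains it have not been determined.

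Our proofs borrow the energy barrier picture of metastability (Bovier and den Hollander, 2015), the cluster counting of Peierls (1936), and a discrete form of the identity of Nguyen and Zessin (1979). Cliques enter through the theorem of Motzkin and Straus (1965), as they do in a different large deviation problem of Ganguly and Nam (2022).

Section 2 defines the error and the models. Section 3 treats weak interactions on graphs of bounded degree, and Section 4 treats growing degree. Section 5 states the limitations. The proofs are in the Appendix.

## 2 Count Graphical Models and Their Supports

### 2.1 Notation

Let $\mathbb N=\{0,1,\dots\}$, let $e_j$ be the $j$th unit vector, and write $|y|=\sum_jy_j$ for $y\ge0$. The interaction matrix $\Theta=(\theta_{jl})$ is symmetric with zero diagonal. Its nonzero entries define a graph $G$ on $\{1,\dots,p\}$, and $N[j]$ consists of $j$ and its neighbours. We put
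$$u_j(x)=\sum_l\theta_{jl}x_l,\qquad \theta=\max_{j,l}\theta_{jl}>0,\qquad \theta_{jl}^+=\max(\theta_{jl},0).$$

### 2.2 Target Conditionals and the Defect

The unnormalized model on $\mathbb N^p$ is
$$w(x)=\exp\big(\tfrac12x^\top\Theta x\big)\prod_jb_j(x_j).$$
Here $b_j(z)=e^{\alpha_jz}/z!$ in the Poisson case, and $b_j(z)=e^{\alpha_jz}\binom{z+r_j-1}{z}$ in the negative binomial case. The target conditional of node $j$ is
$$\pi_j(z\mid x)\propto b_j(z)e^{zu_j(x)},\qquad z\in\mathbb N .$$
The negative binomial series diverges when $\alpha_j+u_j(x)\ge0$. We then take $\pi_j(\cdot\mid x)$ to be the point mass at $\infty$. In both families, $\pi_j$ is stochastically increasing in $u_j$.

For a law $P$ on $\mathbb N^p$, let $P\pi_j$ be the law obtained by drawing $x\sim P$ and redrawing $x_j$ from $\pi_j$. The *defect* of $P$ is $\delta(P)=\max_j\delta_j(P)$, where
$$\delta_j(P)=\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid x_{\setminus j}),\pi_j(\cdot\mid x)\big)=\mathrm{TV}(P,P\pi_j).\tag{1}$$
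We write $\delta^*=\inf_P\delta(P)$, with the infimum over all laws on $\mathbb N^p$.

### 2.3 Bounded Counts and Bounded Means

For $\Omega\subset\mathbb N^p$, let $q_\Omega\propto w\mathbf 1_\Omega$. Then $\delta_j(q_\Omega)$ is the expected target mass that the truncation removes at node $j$. Inside $\Omega$, the probability ratios used by BRIDGE are unchanged.

**Bounded counts.** The bounded Poisson and negative binomial BDGMs take $\Omega=\prod_j\{0,\dots,R_j\}$.

**Bounded means.** We propose the support
$$\Omega_U=\Big\{x\in\mathbb N^p:\ \sum_l\theta_{jl}^+x_l\le U\ \text{ for all }j\Big\}.$$
This bounds the linear predictors. In the Poisson case, every conditional mean is at most $e^{\alpha_j+U}$. The set $\Omega_U$ is finite when each node has a positive interaction.

**The order of a model.** Let $\mathcal C_k$ be the family of nonempty sets that have at most $k$ nodes and lie in some $N[j]$. A law has *order $k$* if
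$$P(x)=w(x)\prod_{C\in\mathcal C_k}\phi_C(x_C)$$
for some functions $\phi_C\ge0$. Let $\delta^{(k)}$ be the infimum of the defect over such laws.

Order one covers every BDGM with interaction matrix $\Theta$, with arbitrary intercepts, base measures and nodewise supports. Order two covers every pairwise model on $G$, including the sublinear and square root models. The mean-bounded model has order at most the maximum degree.

## 3 Optimal Supports under Weak Interactions

**Assumption 1.** Constants $D,M\ge1$ are fixed. Every degree of $G$ lies in $[1,D]$, and every nonzero interaction lies in $[\theta/D,\theta]$. Moreover, one of the following holds.

- *Poisson case:* $|\alpha_j|\le M$. We set $L=\log(1/\theta)$.
- *Negative binomial case:* $r_j\in[1/M,M]$ and $\alpha_j=-L$ for a fixed $L>0$.

The assumption covers any fixed positively weighted graph whose weights are scaled to zero. It also lets $G$ and $p$ vary arbitrarily with $\theta$. All $o(1)$ terms in this section refer to $\theta\to0$ and are uniform over these models.

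Put $s=L^2/\theta$ and $A=\Theta/\theta$, and let $A(S)$ be the sum of $A_{jl}$ over the edges inside $S$. Define
$$m=\max_{y\ge0,\ |y|=1}y^\top Ay,\qquad \kappa=\frac1{2m},\qquad a=\max_{|S|\ge2}\frac{A(S)}{|S|-1}.$$
Then $1/2\le\kappa\le1$ and $1\le a\le D$.

When all interactions are equal, $A$ is the adjacency matrix. The Motzkin–Straus theorem then states that $m=1-1/\omega$, where $\omega$ is the clique number. In this case $a$ is the fractional arboricity (Nash-Williams, 1964).

**Theorem 1 (The optimal defect).** *Under Assumption 1,*
$$\delta^*=e^{-(\kappa+o(1))s}\qquad\text{and}\qquad\delta(q_{\Omega_L})=e^{-(\kappa+o(1))s}.$$

Theorem 1 is a quantitative form of Besag's obstruction. The same rule $U=L$ attains the optimal exponent on every graph, so the cliques never have to be found.

**Theorem 2 (Bounded counts and models of low order).** *Under Assumption 1, the following hold.*

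1. *We have $\delta^{(1)}=e^{-(1/a+o(1))s}$. For fixed $\varepsilon\in(0,1)$, the BDGM with common bound $R=\lfloor(1-\varepsilon)L/(a\theta)\rfloor$ has defect at most $e^{-((1-\varepsilon)/a-o(1))s}$.*
2. *For every $k\ge1$,*
$$\tfrac14\min(1,k/a)-o(1)\ \le\ s^{-1}\log\big(1/\delta^{(k)}\big)\ \le\ \min(1,k/a)+o(1).$$

Thus the best common bound is about $L/(a\theta)$, and neither node-specific bounds nor new base measures improve its exponent. Table 1 compares the two theorems.

| Graph with equal interactions | Best law, $\kappa$ | Best BDGM, $1/a$ |
|---|---|---|
| Forest | $1$ | $1$ |
| Circle with four neighbours, $p\ge7$ (Scenario A of Meng et al.) | $3/4$ | $(p-1)/(2p)$ |
| Complete graph $K_{d+1}$ | $(d+1)/(2d)$ | $2/(d+1)$ |
| Complete bipartite graph $K_{d,d}$ | $1$ | $(2d-1)/d^2$ |

*Table 1: Exponents of the defect. A larger exponent is better.*

With equal interactions, the exponents agree only on forests. Indeed, a triangle-free graph with a cycle has $1/a<1=\kappa$. If $\omega\ge3$, then $1/a\le2/\omega<\omega/(2\omega-2)$.

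The constraints defining $\Omega_L$ involve pairs of non-adjacent nodes, so $q_{\Omega_L}$ is Markov on $G$ only up to its defect. This cannot be avoided in general. A law that factorizes over the cliques of a triangle-free $d$-regular graph has order two. Its exponent is therefore below $4/d$, whereas $\kappa=1$.

The defect also determines the sample size at which Besag's obstruction becomes visible. Let $\mathcal H_j$ be the hypothesis that node $j$ follows its untruncated regression exactly, that is, $\delta_j(P)=0$.

**Corollary 1 (Detecting the obstruction).** *Fix $\varepsilon>0$ and observe $n$ independent draws. Under Assumption 1, the following hold.*

1. *If $n\le e^{(\kappa-\varepsilon)s}$, then for each $j$, a sample from $q_{\Omega_L}$ is within $o(1)$ in total variation of a sample from a law satisfying $\mathcal H_j$.*
2. *If $n\ge e^{(\kappa+\varepsilon)s}$, there are tests of level $o(1)$ for at most $D+1$ of the hypotheses $\mathcal H_j$ with the following property. Under every law $P$, at least one test rejects with probability $1-o(1)$.*

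In the first range, any nodewise procedure behaves as it would under an exact count regression. This applies to nodewise BRIDGE run without a bound. It also supplies an approximate joint law for the local Poisson regressions of Allen and Liu (2013).

## 4 A Threshold for Growing Degree

We now consider the Poisson family without a fixed bound on the degree. For $0<c<1/e$, let $u_-(c)<1<u_+(c)$ be the two roots of $u=ce^u$. Define
$$J(c)=\int_{u_-}^{u_+}\Big(\log\frac uc-u\Big)du=\tfrac12(u_+-u_-)(u_++u_--2)>0 .$$
The next bound is nonasymptotic and allows interactions of both signs.

**Theorem 3 (A dimension-free bound).** *Suppose that $e^{\alpha_j}\le\lambda$ and $\sum_l\theta^+_{jl}\le\gamma$ for all $j$, and that each node has at most $d$ positive interactions. Suppose also that $\theta\le1/4$ and $\bar c=\lambda\gamma e^{3\sqrt\theta}<1/e$. Then, with $U=u_+(\bar c)$,*
$$\delta(q_{\Omega_U})\le d\exp\Big\{-\frac{J(\bar c)}{\theta}+\frac{5\theta U^2}{\gamma^2}\Big\}.$$

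Neither the constant $1/e$ nor the function $J$ can be improved.

**Theorem 4 (Sharp threshold).** *Fix $\lambda,\gamma>0$ and put $c=\lambda\gamma$. On a $d$-regular graph $G$, let every intercept be $\log\lambda$ and every interaction be $\gamma/d$. There is a constant $\delta_0=\delta_0(\lambda,\gamma)>0$ such that the following hold.*

1. *If $c<1/e$, then $\sup_G\delta^*=\exp\{-(J(c)/\gamma+o(1))d\}$ as $d\to\infty$. The complete graph attains this exponent.*
2. *If $c>1/e$, then $\delta^*\ge\delta_0$ for all $d$ and $G$.*
3. *For every $c$, the bounded Poisson model has defect at least $\delta_0$ for all $d$, $G$ and $R_1,\dots,R_p$.*

Below the threshold, changing only the shape of the support therefore turns a constant error into an exponentially small one.

## 5 Conclusions

For weak positive interactions, truncation achieves the best possible exponent, provided that it is applied to the linear predictors. A box must guard against a dense subgraph rising as a whole, and this forces every count to be cut early. The mean-bounded support is limited only by the barrier of a single clique.

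The lower bounds assume nonnegative interactions. The exponent for order $k\ge2$ is determined in general only within a factor of four. Section 4 does not cover $c=1/e$ or the negative binomial family. Finally, our error terms in the Poisson case of Section 3 decay slowly, so those exponents should not be read as numerical approximations at moderate $\theta$.

# Appendix

## A Preliminary Results

In Appendices A and B, Assumption 1 holds and $\theta$ is small. Error terms are uniform in the graph, the node and the law $P$. They may depend on a fixed $\varepsilon\in(0,1)$. Put $H=\lceil2DL/\theta\rceil$ and
$$(L_0,T,\eta)=\begin{cases}(L,\ 2e^M/\theta,\ L^{-1/2})&\text{in the Poisson case},\\ (L-\theta^{1/2},\ \theta^{-2/3},\ \theta^{1/4})&\text{in the negative binomial case}.\end{cases}$$
In both cases,
$$\eta\to0,\qquad D\theta T\le\eta L,\qquad \sigma:=\sum_{z\ge T}e^{-\eta Lz}\to0 .$$
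Moreover, $L$, $\log(1/\theta)$, $\log H$ and $(L-L_0)H$ are all $o(s)$.

**Lemma 1.** *For every node $j$, the following hold.*

- (a) *$|\log b_j(z)+Lz|\le\eta s$ for $z\le H$, and $b_j(z)\le e^{-(1-\eta)Lz}$ for $z\ge T$.*
- (b) *If $u_j\le L_0$ and $z\ge T$, then $\pi_j(z+1\mid x)\le(1-\theta)\pi_j(z\mid x)$.*
- (c) *If $u_j\ge v$ with $v\in[0,L]$, and $\zeta\in[0,H]$, then $\pi_j([\zeta,\infty]\mid x)\ge e^{-(L-v)\zeta-o(s)}$.*
- (d) *If $u_j\le(1-\varepsilon)L$, then $\pi_j([T,\infty]\mid x)=o(1)$.*
- (e) *If a neighbour $l$ of $j$ has $x_l\ge H$, then $\pi_j((x_l,\infty]\mid x)\ge0.9$.*

**Proof.** (a) In the Poisson case, $z\log z-z\le\log z!\le z\log z$. For $z\le H$, this gives
$$|\log b_j(z)+Lz|\le z|\log(\theta z)|+(M+1)z=O(\theta^{-1}L\log L).$$
For $z\ge T$, it gives $b_j(z)\le(e^{M+1}/z)^z\le e^{-(L-1)z}$. In the negative binomial case,
$$\log b_j(z)+Lz=\sum_{i=1}^z\log\Big(1+\frac{r_j-1}i\Big)=O(\log(z+1)),$$
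which implies both claims.

(b) The ratio is at most $1/2$ in the Poisson case, and at most $e^{-\sqrt\theta}(1+M/T)$ in the negative binomial case.

(c) By monotonicity, we may take $u_j=\min(v,L_0)$. The normalizing constant of $\pi_j$ is then at most $\exp(e^M/\theta)$ or $(1-e^{-\sqrt\theta})^{-M}$, and both are $e^{o(s)}$. Apply (a) at $\lceil\zeta\rceil$ and use $(L-L_0)H=o(s)$.

(d) The mean of $\pi_j$ is $o(T)$, so Markov's inequality applies.

(e) Here $u_j\ge\theta x_l/D\ge2L$. The negative binomial target is then the point mass at $\infty$. The Poisson target has mean at least $e^{-M+\theta x_l/D}\ge2x_l$, and Chebyshev's inequality applies. ∎

**Lemma 2.** *Let $P$ have defect $\delta$. For every $j$ and $t\in[0,1]$,*
$$P\big(u_j\ge(1-t)L\big)\le\delta e^{(2Dt+o(1))s}.$$
*If $\delta\le e^{-\varepsilon s}$, then $P(x_j\ge T)=o(1)$.*

**Proof.** Take a neighbour $l$ of $j$. The events $\{x_j>x_l\ge H\}$ and $\{x_l>x_j\ge H\}$ are disjoint, and both counts are at least $H$ on each. Therefore
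$$P(x_j>x_l\ge H)+P(x_l>x_j\ge H)\le\tfrac12\{P(x_j\ge H)+P(x_l\ge H)\}.\tag{2}$$
By (1) and Lemma 1(e), the left side is at least $0.9\{P(x_j\ge H)+P(x_l\ge H)\}-2\delta$. Hence $P(x_j\ge H)\le5\delta$. By (1) and Lemma 1(c),
$$P(x_j\ge H)\ge e^{-tLH-o(s)}P\big(u_j\ge(1-t)L\big)-\delta .$$
This proves the first claim. For the second, take $t=\varepsilon/(4D)$, and use (1) and Lemma 1(d) on the event $u_j<(1-t)L$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Outline of the Proof

On the scale $x=Ly/\theta$, Lemma 1(a) suggests $w(x)\approx e^{-s\Phi(y)}$, where
$$\Phi(y)=|y|-\tfrac12y^\top Ay .$$
We first bound the defect of a truncation by the minimum of $\Phi$ on its boundary, uniformly in $p$. We then bound this minimum for three supports. For the lower bound over all laws, we raise the counts of one clique in turn. For laws of order $k$, we show that accuracy on sets of $k$ nodes forces a whole dense subgraph to rise.

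### B.2 Detailed Proof

**Lemma 3.** *Let $\mathcal Y=\{y\ge0:\ell(y)\le1\text{ for all }\ell\in\mathcal L\}$, where $\mathcal L$ is a finite family of linear forms. Suppose that each form is supported in some $N[j]$ and has nonnegative coefficients bounded by a fixed constant. Suppose also that:*

- *$\mathcal Y\subset[0,D]^p$, and $\Phi(y)\ge\varepsilon|y|$ on $\mathcal Y$;*
- *for some $\beta\in(0,1]$, we have $\Phi(y)\ge\beta$ whenever $y\ge0$ and $\max_\ell\ell(y)=1$.*

*Then $\Omega=\{x\in\mathbb N^p:\theta x/L\in\mathcal Y\}$ satisfies $\delta(q_\Omega)\le e^{-(\beta-o(1))s}$.*

**Proof.** Write $q=q_\Omega$ and fix a node $l$. We first show that
$$\delta_l(q)\le e^{o(s)}\,q\big(x+\lceil T\rceil e_l\notin\Omega\big).\tag{3}$$
Given $x_{\setminus l}$, the admissible values of $x_l$ are $0,\dots,z^*$, with $z^*\le H$. The conditional total variation error is $\pi_l((z^*,\infty]\mid x)$. If $z^*<T$, the event in (3) has conditional probability one.

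If $z^*\ge T$, that event contains $\{x_l=z^*\}$. When $u_l\le L_0$, Lemma 1(b) bounds the error by $\theta^{-1}\pi_l(z^*\mid x)\le\theta^{-1}q(x_l=z^*\mid x_{\setminus l})$. When $u_l>L_0$, Lemma 1(a) gives
$$q(x_l=z^*\mid x_{\setminus l})\ge\frac{e^{-2\eta s-(L-L_0)H}}{H+1}=e^{-o(s)}.$$
Averaging over $x_{\setminus l}$ proves (3).

On the event in (3), there are $j\in N[l]$ and a form $\ell$ supported in $N[j]$ with $\ell(\theta x/L)\ge1-o(1)$. We fix $j$, at the cost of a factor $D+1$.

Call a node *large* if its count is at least $T$. Let $K$ be the component of $j$ in the subgraph induced by $j$ and the large nodes. Let $z=z(x)$ equal $x$ on the large nodes of $K$ and zero elsewhere, and put $y=\theta z/L\in\mathcal Y$.

The vector $x-z$ lies in $\Omega$. Its entries are below $T$ at all neighbours of the support of $z$, so $z^\top\Theta(x-z)\le\eta L|z|$. Lemma 1(a) now gives
$$\frac{w(x)}{w(x-z)}\le\exp\big\{-(1-2\eta)L|z|+\tfrac12z^\top\Theta z\big\}\le e^{-\eta L|z|}e^{-(1-3\eta/\varepsilon)s\Phi(y)}.\tag{4}$$
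For fixed $z$, the map $x\mapsto x-z$ is injective. Hence the right side of (4) also bounds $q(z(x)=z)$.

Since $x-z<T$ on $N[j]$, our event forces $\tau:=\max_\ell\ell(y)\in[1-o(1),1]$. Because $A\ge0$ entrywise, $\Phi(y)\ge\tau\Phi(y/\tau)\ge\tau\beta$.

Finally, a connected set of $i+1$ nodes containing $j$ is traced by a walk of length $2i$ from $j$. There are thus at most $D^{2i}$ such sets. Summing over all possible $z$,
$$\sum_ze^{-\eta L|z|}\le(1+\sigma)\sum_{i\ge0}(D^2\sigma)^i\le2 .$$
Together with (3) and (4), this proves the lemma. ∎

**Lemma 4.** *The following sets satisfy the conditions of Lemma 3.*

1. *$\{y\ge0:Ay\le\mathbf 1\}$, with $\beta=\kappa$.*
2. *$[0,\rho]^p$, where $\rho=(1-\varepsilon)/a$, with $\beta=\rho$.*
3. *$\{y\ge0:\sum_{l\in C}y_l\le t\text{ for all }C\in\mathcal C_k\}$, where $t=\frac12\min(1,k/a)$, with $\beta=t/2$.*

**Proof.** The conditions on the forms and the inclusion in $[0,D]^p$ follow from Assumption 1. It remains to bound $\Phi$.

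(1) On this set, $\Phi(y)\ge|y|/2$. Suppose that $(Ay)_j=1$. If $|y|\ge2\kappa$, we are done. Otherwise, increase $y_j$ to obtain $y'$ with $|y'|=2\kappa$. Since $A_{jj}=0$ and $(Ay)_j=1$, this leaves $\Phi$ unchanged. Hence
$$\Phi(y)=\Phi(y')\ge2\kappa-\tfrac m2(2\kappa)^2=\kappa .$$

(2) Using $y_jy_l\le\rho\min(y_j,y_l)$ and the definition of $a$,
$$\tfrac12y^\top Ay\le\rho\int_0^{\|y\|_\infty}A(\{j:y_j>v\})\,dv\le\rho a\,(|y|-\|y\|_\infty).$$
Thus $\Phi(y)\ge\varepsilon|y|+(1-\varepsilon)\|y\|_\infty\ge\|y\|_\infty$.

(3) Every set of edges has total weight at most $a$ times the number of its endpoints. By the max-flow min-cut theorem, each edge weight can be split between its endpoints so that no node receives more than $a$. This is the fractional form of the orientation theorem of Hakimi (1965). Thus $A=B+B^\top$, where $B$ has entries in $[0,1]$ and row sums at most $a$.

Let $v$ be the $k$th largest value of $y$ among the neighbours of $j$, or zero if there are fewer than $k$ neighbours. Then $v\le t/k$, and
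$$(By)_j\le av+\sum_{l\sim j}(y_l-v)^+\le t+(a-k)v\le t\max(1,a/k)=\tfrac12 .$$
Hence $\Phi(y)=|y|-y^\top By\ge|y|/2$. On the boundary, $|y|\ge t$. ∎

We turn to the lower bounds. A *check* at node $j$ consists of events $\mathcal E\subset\mathcal F$ and a number $\nu\in(0,1]$, subject to two conditions. First, $\mathcal F$ does not depend on $x_j$. Second, from any $x\in\mathcal F$, redrawing $x_j$ from $\pi_j$ lands in $\mathcal E$ with probability at least $\nu$. By (1),
$$\delta_j(P)\ge\nu P(\mathcal F)-P(\mathcal E).\tag{5}$$
We say that $P$ *fails* the check if $P(\mathcal E)\le\frac23\nu P(\mathcal F)$.

**Lemma 5.** *There is a list of at most $D+4$ checks, at no more than $D+1$ nodes, such that every law $P$ fails a check with $\nu P(\mathcal F)\ge e^{-(\kappa+o(1))s}$.*

**Proof.** Let $y^*$ attain $m$ and have minimal support. This support is a clique. Otherwise the quadratic form would be affine along some $e_j-e_l$, and one coordinate could be removed without decreasing its value.

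Label the clique $1,\dots,r$, where $2\le r\le D+1$. The first-order conditions give $(Ay^*)_i=m$ on the clique. Put $\zeta=Ly^*/(m\theta)$. Then $\zeta_i\le H$ and $(\Theta\zeta)_i=L$ for $i\le r$.

For $i\le r$, the $i$th check is at node $i$, with
$$\mathcal F_i=\{x_l\ge\zeta_l\text{ for all }l<i\},\qquad \mathcal E_i=\mathcal F_i\cap\{x_i\ge\zeta_i\}.$$
On $\mathcal F_i$, we have $u_i\ge v_i:=\sum_{l<i}\theta_{il}\zeta_l$, and $v_i\le L$. Lemma 1(c) allows $\nu_i=e^{-(L-v_i)\zeta_i-o(s)}$. Three more checks follow, justified by Lemma 1(c) and (e).

| Node | $\mathcal F$ | $\mathcal E$ | $\nu$ |
|---|---|---|---|
| 1 | $u_1\ge L$ | $u_1\ge L,\ x_1\ge H$ | $e^{-o(s)}$ |
| 2 | $x_1\ge H$ | $x_2>x_1\ge H$ | $0.9$ |
| 1 | $x_2\ge H$ | $x_1>x_2\ge H$ | $0.9$ |

By (2), $P$ fails one of the last two checks. Moreover, $\mathcal F_1$ is the whole space, and each $\mathcal E$ is contained in the next $\mathcal F$. At the first failed check, we therefore have $\nu P(\mathcal F)\ge\prod_{i\le r+3}(\frac23\nu_i)$. The lemma follows from
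$$\sum_{i\le r}(L-v_i)\zeta_i=L|\zeta|-\tfrac12\zeta^\top\Theta\zeta=\frac sm-\frac s{2m}=\kappa s.\qquad∎$$

**Lemma 6.** *Let $\rho=(1+\varepsilon)/a$. For small $\theta$, every law of order $k$ has defect greater than $e^{-(k\rho+\varepsilon)s}$.*

**Proof.** We may assume $k\le D+1$, since $\mathcal C_k$ stops growing there. Suppose that $P=wg$, with $g=\prod_C\phi_C$, has defect $\delta\le e^{-(k\rho+\varepsilon)s}$.

Put $R=\lceil\rho L/\theta\rceil\in[T,H]$. Let $x^B$ denote $x$ with the coordinates in $B$ replaced by $R$. If all entries of $x_B$ are below $T$, then Lemma 1(a) and the nonnegativity of the interactions give
$$\log\frac{w(x^B)}{w(x)}\ge s\big\{\rho^2A(B)-\rho|B|-o(|B|)\big\}.\tag{6}$$

*Step 1: $g$ hardly changes when at most $k$ counts are raised.* Define
$$g_j(x)=\frac{P(x_{\setminus j})}{\sum_zw(z,x_{\setminus j})},$$
which is zero if the denominator is infinite. This function does not depend on $x_j$, and $P\pi_j=wg_j$ on $\mathbb N^p$. By (1), $h_j=g-g_j$ satisfies $\sum_xw(x)|h_j(x)|\le2\delta$.

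Let $C=\{j_1,\dots,j_r\}\in\mathcal C_k$ and $C_i=\{j_1,\dots,j_i\}$. Then
$$g(x^C)-g(x)=\sum_{i\le r}\big\{h_{j_i}(x^{C_i})-h_{j_i}(x^{C_{i-1}})\big\}.$$
On $\{x_C<T\}$, each map $x\mapsto x^{C_i}$ is at most $(T+1)^k$-to-one. On the same set, (6) gives $w(x)\le e^{(k\rho+o(1))s}w(x^{C_i})$. Hence
$$\sum_{x:\,x_C<T}w(x)|g(x^C)-g(x)|\le4k(T+1)^ke^{(k\rho+o(1))s}\delta=o(1).$$
Call $C$ *accurate* at $x$ if $x_C<T$ and $|g(x^C)-g(x)|\le g(x)/2$. By the last display and Lemma 2, each $C\in\mathcal C_k$ is accurate with $P$-probability $1-o(1)$.

*Step 2: the factorization extends this to large sets.* Let $S$ attain the maximum defining $a$. For $x$ with $P(x)>0$, let $B=B(x)$ consist of those $j\in S$ for which every member of $\mathcal C_k$ containing $j$ is accurate.

Each node lies in at most $(D+1)2^D$ members of $\mathcal C_k$. By Markov's inequality, there is a number $\tau=o(1)$ such that the event $\mathcal G=\{|S\setminus B|\le\tau|S|\}$ has probability at least $1/2$.

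For $B'\subset B$, put
$$f(B')=\log\frac{g(x^{B'})}{g(x)}=\sum_{C\in\mathcal C_k}\log\frac{\phi_C(x^{B'\cap C})}{\phi_C(x)}.$$
Each term is finite, because $B'\cap C$ is empty or accurate, so that $g(x^{B'\cap C})>0$. The Möbius coefficients
$$\hat f(C)=\sum_{C'\subset C}(-1)^{|C\setminus C'|}f(C'),\qquad C\subset B,$$
vanish unless $C\in\mathcal C_k$. For $C\in\mathcal C_k$, accuracy gives $|\hat f(C)|\le2^k\log2$. Therefore $f(B)=\sum_{C\subset B}\hat f(C)=O(|S|)$.

*Step 3: the raised configurations are too likely.* On $\mathcal G$, we have $A(B)\ge a(|S|-1)-D\tau|S|$. By (6) and Step 2,
$$\log\frac{P(x^B)}{P(x)}\ge s\big\{-\rho+\varepsilon\rho(|S|-1)-o(|S|)\big\}.$$
The map $x\mapsto x^{B(x)}$ is at most $(T+2)^{|S|}$-to-one. Since $|S|-1\ge|S|/2$, the image of $\mathcal G$ has probability at least
$$\tfrac12e^{-\rho s+\varepsilon\rho s|S|/4}\ge|S|e^{-\rho s}.$$

For $x\in\mathcal G$, the average of $u_j(x^B)$ over $j\in B$ is at least
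$$\frac{2\theta R\,A(B)}{|B|}\ge\rho L(a-2D\tau)\ge L .$$
The image therefore lies in $\bigcup_{j\in S}\{u_j\ge L\}$. By Lemma 2, its probability is at most $|S|\delta e^{o(s)}$. Hence $\delta\ge e^{-(\rho+o(1))s}$, a contradiction. ∎

**Proof of Theorem 1.** Lemmas 3 and 4(1) give $\delta(q_{\Omega_L})\le e^{-(\kappa-o(1))s}$. Lemma 5 and (5) give $\delta(P)\ge\frac13e^{-(\kappa+o(1))s}$ for every $P$. ∎

**Proof of Theorem 2.** The truncations in parts 2 and 3 of Lemma 4 have orders $1$ and $k$, respectively. Lemma 3 gives the upper bounds on their defects. Lemma 6, together with Theorem 1 and $\kappa\le1$, gives the lower bounds. Finally, let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 1.** For part 1, condition $q_{\Omega_L}\pi_j$ on $x_j<\infty$. The resulting law satisfies $\mathcal H_j$ and is within $2\delta(q_{\Omega_L})$ of $q_{\Omega_L}$. The two samples are within $2n\delta(q_{\Omega_L})=o(1)$.

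For part 2, let $N_{\mathcal E}$ and $N_{\mathcal F}$ count the observations in the events of a check from Lemma 5. Reject $\mathcal H_j$ if some check at $j$ has
$$\nu N_{\mathcal F}\ge s\qquad\text{and}\qquad N_{\mathcal E}\le\tfrac56\nu N_{\mathcal F}.$$
Given $N_{\mathcal F}$, the count $N_{\mathcal E}$ is binomial. Under $\mathcal H_j$, its success probability is at least $\nu$, so Chebyshev's inequality gives level $O(1/s)$. Under any $P$, some check has success probability at most $\frac23\nu$ and $n\nu P(\mathcal F)\ge e^{\varepsilon s/2}$. By Chebyshev's inequality, that check rejects with probability $1-o(1)$. ∎

## C Proof of Theorem 3

### C.1 Outline of the Proof

We derive a closed inequality for the largest tail probability of the linear predictors. A maximum principle compares this tail with an explicit function. We then bound the defect by the tail near $U$.

### C.2 Detailed Proof

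Write $q=q_{\Omega_U}$ and $v_j(x)=\sum_l\theta^+_{jl}x_l$. The law $q$ exists because $w(x)\le\prod_j(\lambda e^{U/2})^{x_j}/x_j!$ on $\Omega_U$. Put
$$c=\lambda\gamma,\qquad \varepsilon=\sqrt\theta\le\tfrac12,\qquad u_0=u_-(\bar c),\qquad \varphi(u)=\log(u/\bar c)-u .$$
Then $\varphi\ge0$ on $[u_0,U]$, $\varphi(U)=0$ and $\varphi'\ge-1$. Also, $ce^u=ue^{-\varphi(u)-3\varepsilon}$.

*Step 1: a closed inequality.* Lowering a count never leaves $\Omega_U$. Hence $(x_l+1)q(x+e_l)\le\lambda e^{v_l(x)}q(x)$ for all $x$. For $f\ge0$, this gives
$$\mathbb E_q[x_lf(x)]\le\lambda\,\mathbb E_q[e^{v_l}f(x+e_l)].$$
For $0<u\le U$, it follows that
$$u\,q(v_j>u)\le\sum_l\theta^+_{jl}\,\mathbb E_q[x_l\mathbf 1\{v_j>u\}]\le\lambda\sum_l\theta^+_{jl}\,\mathbb E_q[e^{v_l}\mathbf 1\{v_j>u-\theta\}].$$
Now use $e^{v_l}\le e^u+\int_u^Ue^t\mathbf 1\{v_l>t\}\,dt$. With $Q(u)=\max_jq(v_j>u)$, we obtain
$$uQ(u)\le ce^uQ(u-\theta)+c\int_u^Ue^tQ(t)\,dt.\tag{7}$$

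*Step 2: comparison.* Let $\bar Q(u)=1$ for $u\le u_0$, and let
$$\bar Q(u)=\exp\Big\{-\frac1\theta\int_{u_0}^u(\varphi(t)+\varepsilon)\,dt\Big\}\qquad\text{for }u_0\le u\le U.$$
For $u_0\le u\le t\le U$, the properties of $\varphi$ give
$$\bar Q(u-\theta)\le e^{\varphi(u)+\theta+\varepsilon}\bar Q(u),\qquad \bar Q(t)\le e^{-(t-u)/\varepsilon}\bar Q(u).$$
With $\bar Q$ in place of $Q$, the right side of (7) is therefore at most
$$u\bar Q(u)\Big\{e^{\varepsilon^2-2\varepsilon}+e^{-3\varepsilon}\frac{\varepsilon}{1-\varepsilon}\Big\}\le u\bar Q(u)\,e^{\varepsilon^2-\varepsilon}.$$
Here we used $1/(1-\varepsilon)\le e^{\varepsilon+\varepsilon^2}$ and $1+\varepsilon\le e^\varepsilon$. The finite number $K=\sup_{u\le U}Q(u)/\bar Q(u)$ thus satisfies $K\le\max(1,e^{\varepsilon^2-\varepsilon}K)$. Hence $Q\le\bar Q$.

*Step 3: the defect.* On $\Omega_U$, all target means are at most $\bar\mu=\lambda e^U=\lambda U/\bar c\le U/\gamma$. Put $h=\theta(2\bar\mu+1)$. Fix $l$ and $x_{\setminus l}$, and let $z^*$ be the largest admissible value of $x_l$. If there is no largest value, the conditional error is zero.

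Let $\mathcal B$ be the event that $v_j>U-h$ for some $j$ with $\theta_{jl}>0$. If $z^*<2\bar\mu$, then $\mathcal B$ has conditional probability one. If $z^*\ge2\bar\mu$, the Poisson probabilities at least halve at each step beyond $z^*$. In that case,
$$\pi_l((z^*,\infty)\mid x)\le\pi_l(z^*\mid x)\le q(x_l=z^*\mid x_{\setminus l})\le q(\mathcal B\mid x_{\setminus l}).$$
Thus $\delta(q)\le d\,\bar Q(U-h)$. Since $\varphi(t)\le U-t$ on $[u_0,U]$,
$$\bar Q(U-h)\le\exp\{-(J(\bar c)-h^2/2)/\theta\}.$$
Finally, $h\le\theta(2U/\gamma+1)$, and the term $\varepsilon$ in $\bar Q$ absorbs the additive $\theta$ when $\gamma>U$, as we now verify.

If $\gamma\le U$, then $h\le3\theta U/\gamma$, and the theorem follows. If $\gamma>U$, then $\bar\mu<1$. For every $z^*\ge1$, the Poisson ratios beyond $z^*$ are then at most $1/2$. The argument above therefore holds with $h=\theta$, since for $z^*=0$ we have $x_l=z^*$ with conditional probability one. If $U-u_0\ge2\theta$, then
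$$-\theta\log\bar Q(U-\theta)\ge J(\bar c)-\theta^2/2+\varepsilon\theta\ge J(\bar c),$$
and the theorem follows again.

It remains to treat $\gamma>U$ and $U-u_0<2\theta$. Here $\varphi(t)\le U-t$ gives $J(\bar c)/\theta\le2\theta\le1/2$. For $d\ge2$, the claimed bound is at least $2e^{-1/2}>1$. For $d=1$, it is at least $e^{-1/2}$. In this last case $U>1\ge4\theta$, so $z^*\ge4$, and Markov's inequality gives $\delta(q)\le\bar\mu/5<e^{-1/2}$. ∎

## D Proof of Theorem 4

### D.1 Outline of the Proof

On a regular graph, a symmetry argument shows that every law with small defect has many bounded linear predictors. Part 1 follows the total count upward from this region. Parts 2 and 3 show that such a region cannot persist above the threshold or under high bounds on the counts.

### D.2 Detailed Proof

Here $\theta=\gamma/d$, and constants depend only on $\lambda$ and $\gamma$. Let $I$ be a uniform node, independent of $x$. Let $Z_u$ be Poisson with mean $\lambda e^u$.

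**Lemma 7.** *There is a constant $K_0$ such that every law with defect $\delta$ satisfies $\Pr(u_I\le K_0)\ge1/4-\delta$.*

**Proof.** Let $I'$ be a uniform neighbour of $I$. The pair $(I,I')$ is exchangeable, so $\Pr(x_{I'}<x_I)\le1/2$. Given $x$ and $I$, the mean of $x_{I'}$ is $u_I/\gamma$. If $x_I>4u_I/\gamma$, Markov's inequality gives $x_{I'}<x_I$ with conditional probability at least $3/4$. Hence $\Pr(x_I>4u_I/\gamma)\le2/3$.

Choose $K_0$ so that $\Pr(Z_u>4u/\gamma)\ge11/12$ for all $u\ge K_0$. By (1), $\Pr(u_I>K_0)\le2/3+1/12+\delta$. ∎

**Proof of part 1.** The upper bound follows from Theorem 3 and the continuity of $J$.

For the lower bound, let $G=K_{d+1}$, so that $p=d+1$. Let $P$ have defect $\delta\le1/20$, and put $P_i=P(|x|=i)$. By Lemma 7, some $j$ has $P(u_j\le K_0)\ge1/4-\delta$. By (1) and Markov's inequality,
$$P(u_j\le K_0,\ \theta x_j>1)\le\theta\lambda e^{K_0}+\delta .$$
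Since $\theta|x|=u_j+\theta x_j$, we have $P(\theta|x|\le K_0+1)\ge1/8$ for large $d$. Thus some $i_0\le(K_0+1)/\theta$ has $P_{i_0}\ge1/(Cd)$.

Define $\Psi(u)=\int_0^u\{\log(t/c)-t\}\,dt$. Its integrand is positive only on $(u_-(c),u_+(c))$, so $\Psi(u')-\Psi(u)\le J(c)$ whenever $u\le u'$. Choose $K_1>K_0+1$ with $\Psi(K_1)\le\min_{[0,K_0+1]}\Psi-1$, and put $i_1=\lceil K_1/\theta\rceil$.

Under $P\pi_j$, the functions $x_j\mathbf 1\{|x|=i+1\}$ and $\lambda e^{u_j}\mathbf 1\{|x|=i\}$ have equal means. Transfer this identity to $P$ by (1), and sum over $j$. On $\{|x|=i\}$, Jensen's inequality gives $\sum_je^{u_j}\ge pe^{\theta i(1-1/p)}$. For $i<i_1$, we obtain
$$P_{i+1}\ge\varrho_iP_i-Cp\delta,\qquad \varrho_i=\frac{p\lambda e^{\theta i(1-1/p)}}{i+1}.$$

Let $W_i=\prod_{l<i}\varrho_l$. Stirling's formula gives $\log W_i=-\Psi(\theta i)/\theta+O(\log d)$, uniformly for $i\le i_1$. Divide the recursion by $W_{i+1}$ and sum over $i_0\le i<i_1$. Using $P_{i_1}\le1$,
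$$Cp\delta\sum_{i_0<i\le i_1}\frac{W_{i_0}}{W_i}\ \ge\ P_{i_0}-\frac{W_{i_0}}{W_{i_1}}\ \ge\ \frac1{Cd}-d^{O(1)}e^{-1/\theta}.$$
The sum has $O(d)$ terms, each at most $d^{O(1)}e^{J(c)/\theta}$. Hence $\delta\ge d^{-O(1)}e^{-J(c)d/\gamma}$. ∎

**Proof of part 2.** Since $c>1/e$, the number $\Delta=\min_{u\ge0}(ce^u-u)$ is positive. Define
$$\chi_K(u)=\mathbb E\min(\gamma Z_u,K)-\min(u,K).$$
For every $K$, we have $\chi_K(u)\ge-u\Pr(\gamma Z_u<u)$. By Chebyshev's inequality, this is at least $-\Delta/20$ for $u$ beyond some constant $K_1\ge K_0$. On $[0,K_1]$, the function $\chi_K$ converges uniformly to $ce^u-u$ as $K\to\infty$. Fix $K$ so that $\chi_K\ge\Delta/2$ on that interval.

Concavity and the regularity of $G$ give $\mathbb E\min(u_I,K)\ge\mathbb E\min(\gamma x_I,K)$. By (1) and Lemma 7,
$$K\delta\ge\mathbb E\chi_K(u_I)\ge\frac\Delta2\Big(\frac14-\delta\Big)-\frac\Delta{20}.$$
Thus $\delta\ge3\Delta/(40K+20\Delta)$. ∎

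**Proof of part 3.** Let $q$ be the bounded model, and let $R$ be a large constant integer chosen below. If some $R_j<R$, then $\delta(q)\ge\Pr(Z_0\ge R)$, because every target mean is at least $\lambda$.

Suppose now that all $R_j\ge R$. Let $q'$ be $q$ conditioned on $\max_jx_j\le R$, and let $Z'$ be its normalizing constant. The FKG inequality (Fortuin et al., 1971) states that decreasing events are nonnegatively correlated under a log-supermodular law on a finite distributive lattice. It applies to $q$ because the interactions are nonnegative. Therefore $q(u_j\le K_0)\le q'(u_j\le K_0)$ for each $j$.

We have $\mathbb E_{q'}e^{-x^\top\Theta x/2}\le e^{p\lambda}/Z'$ and $Z'\ge w(R,\dots,R)$. By Jensen's inequality,
$$\frac R2\sum_j\mathbb E_{q'}u_j\ \ge\ \tfrac12\mathbb E_{q'}[x^\top\Theta x]\ \ge\ \log Z'-p\lambda\ \ge\ p\Big\{\frac{\gamma R^2}2-R\log\frac R\lambda-\lambda\Big\}.$$
Under $q'$, the nonnegative variable $\gamma R-u_I$ thus has mean $O(\log R)$. For a large enough constant $R$, Markov's inequality gives $\Pr(u_I\le K_0)\le1/8$ under $q'$, and hence under $q$. Lemma 7 then gives $\delta(q)\ge1/8$. ∎
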